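# Online reinforcement learning from pairwise density ratios: optimal rates without value functions, faster rates with them

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ratios of occupancy measures allow the episodes of one policy to be reused for assessing another. We study online reinforcement learning when a function class contains the ratio of every *pair* of candidate policies, and these policies have coverability $C$. The best known guarantee in this setting is of order $C^2/\varepsilon^4$ episodes, and it also requires a class containing the optimal value function. We show that the ratios alone suffice, and we determine the resulting rate. Evaluating all the policies, or selecting an $\varepsilon$-optimal one among them, takes $C^2/\varepsilon^3$ episodes, up to logarithms and powers of the horizon, and both exponents are optimal. When the optimal value function is also realizable, a second algorithm needs only $C^{3/2}/\varepsilon^{5/2}$ episodes, up to factors of the same kind.

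## 1 Introduction

The ratio between two occupancy measures is a basic tool of offline reinforcement learning (RL). It converts averages under a logging policy into averages under a target policy, without multiplying importance weights along a trajectory [5]. Modeling it, usually together with a value function, removes the need for Bellman completeness [6, 10]. For offline evaluation, a realizable ratio with respect to the data distribution is enough by itself [7].

In online RL, the counterpart of data coverage is *coverability* [9]. It asks that some distribution, unknown to the learner, dominate the occupancies of all the candidate policies up to a factor $C$.

Amortila et al. [1] connected these two notions. They assume one class containing the optimal value function $Q^\star$, and another containing the ratio of each pair of candidate policies. Their algorithm GLOW then finds an $\varepsilon$-optimal policy with about $C^2/\varepsilon^4$ episodes. This improves to $C/\varepsilon^2$ under the stronger assumption that ratios with respect to *mixtures* of policies are realizable.

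Mixtures matter because an exploring learner gathers data from many policies, while the pairwise assumption describes them two at a time. This leaves two questions. What do pairwise ratios achieve by themselves? How much of the gap between $\varepsilon^{-4}$ and $\varepsilon^{-2}$ can be removed?

***Contribution.*** We settle the first question, and we reduce the exponent in the second from $4$ to $5/2$. Omitting logarithms and powers of the horizon:

- Pairwise ratios alone allow every policy of the class to be evaluated with $C^2/\varepsilon^3$ episodes (Theorem 1).
- No algorithm does better, even for selecting a single near-optimal member of the class (Theorem 2).
- Under exactly the assumptions of [1], $C^{3/2}/\varepsilon^{5/2}$ episodes suffice (Theorem 3).

The algorithms rest on three elements:

- Each state-action pair is assigned to the *most recent* policy that covers it. The resulting weights consult few ratios on average, and this average controls the statistical error.
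- A test of a value function can be fitted on the *difference* of two Bellman residuals, in which the reward cancels.
- The part of a test that is expensive to describe can be fitted once for a whole *group* of candidates.

## 2 Problem statement and background

We first fix the protocol, then introduce the tools used by the algorithms.

### 2.1 Online RL with pairwise ratios

***Episodes and occupancies.*** Consider a Markov decision process (MDP) with countable state and action spaces, horizon $H$, and rewards $r_h\ge0$ with $\sum_h r_h\le1$. In each episode the learner runs a policy of its choice and observes the trajectory. We write $z=(x,a)$. For a Markov policy $\pi$, $d_h^\pi$ is the law of $z_h$, and $J(\pi)$ is the expected total reward. For a measure $\mu$, we write $\mu\psi=\sum_z\mu(z)\psi(z)$.

***Pairwise ratios.*** The learner receives a finite class $\Pi$ of Markov policies and a finite class $\mathcal W$ of functions $z\mapsto w(z)\in[0,\infty]$. The latter models the ratios $d_h^\pi/d_h^{\pi'}$. As in [1], $c/0=\infty$ for $c>0$, and $0/0=1$. The learner is not told which function belongs to which pair.

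***The two tasks.*** *Evaluation* asks for estimates with $|\hat J(\pi)-J(\pi)|\le\varepsilon$ for all $\pi\in\Pi$. *Selection* asks for $\hat\pi\in\Pi$ with $J(\hat\pi)\ge\max_\Pi J-\varepsilon$. Evaluation at accuracy $\varepsilon/2$ solves selection.

### 2.2 Important notions for the tests

***Bellman residuals.*** Let $f=(f_h)_{h\le H}$ take values in $[0,1]$, and let $\pi_f$ be its greedy policy. Put $V_{f,h}(x)=\max_af_h(x,a)$, $V_{f,H+1}=0$, and $v_f=\mathbb E V_{f,1}(x_1)$. Telescoping gives the usual identity [4]:
$$v_f-J(\pi_f)=\sum_h\mathbb E^{\pi_f}\big[f_h(z_h)-r_h-V_{f,h+1}(x_{h+1})\big].\tag{1}$$
For $f=Q^\star$, each residual has conditional mean zero given $z_h$. We write $v^\star=v_{Q^\star}$.

***Distributions as sets.*** As in rejection sampling, we identify a distribution $d_f$ with
$$S_f=\{(z,u):0<u\le d_f(z)\}.$$
Let $|\cdot|$ be the product of the counting and Lebesgue measures, so that $|S_f|=1$. If $z\sim d_g$ and $U$ is independent and uniform on $(0,1]$, then $\bar z=(z,Ud_g(z))$ is uniform on $S_g$. The learner observes only $(z,U)$, but ratios determine membership in the other sets:
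$$\bar z\in S_f\iff U\le\frac{d_f}{d_g}(z),\qquad \bar z\in S_f\setminus S_e\iff U\le\frac{d_f}{d_g}(z)<U\frac{d_f}{d_e}(z).\tag{2}$$

## 3 Online RL by combining pairwise ratios

### 3.1 Evaluation by recency lists

The first algorithm collects batches of $m$ episodes, with policies $\pi_1,\pi_2,\dots$. Set $\gamma=\varepsilon/(12H)$, and let $K$ be the smallest power of two with $K\ge1+8HC/\gamma$. Set
$$\Lambda=\log\frac{10HK^2|\Pi||\mathcal W|}{\delta},\qquad m=\Big\lceil\frac{768HK\Lambda(1+\log_2K)}{\gamma}\Big\rceil .$$

***Lists.*** At round $t\in\{2,\dots,K\}$, batch $t-j$ has *age* $j$. A *list* $\mathbf w$ for a target policy $\pi$ consists of functions $w_{h,j}\in\mathcal W$, for $h\le H$ and $j<t$. Each is a guess for $d_h^\pi/d_h^{\pi_{t-j}}$. Define the depth
$$\ell_h(z)=\min\{j<t:w_{h,j}(z)\le2\},$$
with $\ell_h(z)=K$ if there is no such $j$. The list determines a cost, weights, and a measure:
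$$c_h=\ell_h/K,\qquad \omega_{h,j}=w_{h,j}\mathbf 1\{\ell_h=j\}\in[0,2],\qquad \mu_h=\sum_{j<t}\omega_{h,j}\,d_h^{\pi_{t-j}}.$$
Let $\bar\mu_h$ be the image of $\mu_{h-1}$ under one transition followed by $\pi_h$. Layer $0$ is a dummy point with $\ell_0=1$ and $\omega_{0,j}=\mathbf 1\{j=1\}$, so $\bar\mu_1=d_1^\pi$.

***Scores.*** Each tuple $(v_j)\in\mathcal W^{t-1}$ defines a *discriminator* $g$ at layer $h$. It equals $+1$ if $\ell_h(z)=K$ or $v_{\ell_h(z)}(z)>w_{h,\ell_h(z)}(z)$, and $-1$ otherwise. These functions play the role of Yatracos sets [12]. The score of the list is
$$\mathcal E(\pi,\mathbf w)=\sum_{h=1}^H\Big(\max_g|\bar\mu_hg-\mu_hg|+\bar\mu_hc_h+\mu_hc_h\Big).$$
Its empirical version $\hat{\mathcal E}$ replaces $\mu_h\psi$ and $\bar\mu_h\psi$, respectively, by
$$\frac1m\sum_{j<t}\sum_{\text{batch }t-j}\omega_{h,j}(z_h)\psi(z_h),\qquad \frac1m\sum_{j<t}\sum_{\text{batch }t-j}\omega_{h-1,j}(z_{h-1})\sum_a\pi_h(a|x_h)\psi(x_h,a).\tag{3}$$
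The estimate $\hat J(\pi,\mathbf w)$ is the first expression, summed over $h$, with the observed $r_h$ in place of $\psi(z_h)$.

> **Algorithm 1: evaluation from ratios alone.**
> Collect a batch with any $\pi_1\in\Pi$. For $t=2,\dots,K$:
> 1. Call $\pi$ *certified* if some list has $\hat{\mathcal E}(\pi,\mathbf w)\le4\gamma$.
> 2. If every $\pi\in\Pi$ is certified, return the estimates $\hat J(\pi,\mathbf w)$ of the certifying lists.
> 3. Otherwise, collect a batch with an uncertified policy $\pi_t$.

### 3.2 Elimination by trained tests

***A one-step problem.*** Let $\mathcal S$ be a finite set of candidates. Each has a distribution $d_f$, with $|\bigcup_fS_f|\le C$ and all ratios $d_f/d_g$ in $\mathcal W$. A *draw from $g$* is a triple $(z,o,U)$. Here $z\sim d_g$, the outcome $o$ has a law depending only on $z$, and $U$ is an independent uniform variable.

Each candidate comes with two known functions of $(z,o)$, valued in $[-1,1]$: a *training residual* $\xi_f$ and a *validation residual* $\zeta_f$.

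Given $\sigma,\delta_0\in(0,1)$ and an integer $M\ge4$, set
$$s=\lceil\sqrt{C/\sigma}\rceil,\quad k=M^2s,\quad K_0=sk,\quad \Lambda_0=\log\frac{3K_0|\mathcal W|}{\delta_0},\quad n=\Big\lceil\frac{M^3k\Lambda_0}{\sigma}\Big\rceil .$$
Draw *references* $g_1,\dots,g_{K_0}$ independently and uniformly from $\mathcal S$. Draw *anchors* $\bar g_1,\dots,\bar g_k$ uniformly, with replacement, from this sequence. We use three tests:

| Test | Sources | Draws per source | Normalizer $n_*$ | Penalty $\alpha$ | Group size $b$ |
|---|---|---|---|---|---|
| 1 | $g_1,\dots,g_k$ | $sn$ | $sn$ | $1/K_0$ | $1$ |
| 2 | $g_1,\dots,g_{K_0}$ | $n$ | $n$ | $1/k$ | $1$ |
| 3 | $\bar g_1,\dots,\bar g_k$ | $sn$ | $n$ | $1/k$ | $K_0/M$ |

Each row uses $K_0n$ draws and satisfies $\alpha n_*=n/k$.

***Weights.*** A test examines a group $(f_1,\dots,f_b)$ of candidates. Its parameter $\theta$ gives each draw weights $\phi_1,\dots,\phi_b\ge0$. Below, all functions belong to $\mathcal W$ and are evaluated at $z$, and $\min\emptyset=\infty$.

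- *Test 1.* The parameter is $(w_1,\dots,w_k)$. On source $l$,
$$\phi_1=\mathbf 1\{U\le w_l<U\min_{e<l}w_e\}.\tag{4}$$
- *Test 2.* The parameter is $(w_1,\dots,w_{2k})$, together with distinct indices $j_{k+1},\dots,j_{2k}\le K_0$. On source $j_l$, the weight is (4). On the other sources it is zero.
- *Test 3.* The parameter consists of functions $v_{l,j}$, $v'_{l,i}$ and $w_{i,e}$, for $l\le k$, $j\le K_0$, $i\le b$ and $e\le2k$. On anchor $l$, let $N=\#\{j:U\le v_{l,j}\}$ and $N'=\#\{i:U\le v'_{l,i}\}$. Set $\phi_i=0$ if $N=0$, and otherwise
$$\phi_i=\frac{\mathbf 1\{N'\le N\}}{N}\,\mathbf 1\{U\le v'_{l,i}<U\min_ew_{i,e}\}.$$

With correct guesses, Tests 1 and 2 inspect the part of $S_f$ covered by a short list of references, and Test 3 inspects the rest. The factor $1/N$ is the balance heuristic of multiple importance sampling [8]. For each test, with parameter set $\Theta$, we have
$$\sum_i\phi_i\le1,\qquad \log|\Theta|\le4Mkb\Lambda_0.\tag{5}$$

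Let $\hat{\mathbb M}[\psi]$ be the sum of $\psi$ over the draws of a test, divided by $n_*$. Put $y_i=\xi_{f_i}-\alpha$ and
$$\hat T_i(\theta)=\hat{\mathbb M}\big[\phi_i\,(y_i-|y_i|/M)\big].$$
We say that position $i$ *passes* at $\theta$ if $\hat T_i(\theta)\ge\sigma/8$.

> **Algorithm 2: one elimination phase.**
> Draw the references and anchors. For each test, collect a training set and an independent validation set, each as in the table. Then, for each $f\in\mathcal S$ and each test:
> 1. Form a group from $b-1$ independent uniform members of $\mathcal S$, inserting $f$ at a uniform position $i$.
> 2. On the training set, choose $\hat\theta$ maximizing the number of passing positions. Break ties by a fixed order.
> 3. With the weights of $\hat\theta$, reject $f$ if $\hat{\mathbb M}[\phi_i(\zeta_f-\alpha/2)]\ge\sigma/32$ on the validation set.

***Application to value functions.*** Let $\mathcal F$ be a finite class of value functions. Set $\eta=\varepsilon/3$ and $\sigma=\eta/(2H)$. A *probe* consists of a layer $h$, a function $f'\in\mathcal F$, a power of two $\beta\in[\sigma,1]$, and one of the two multipliers
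$$\chi_f(z)=\beta/2\qquad\text{or}\qquad\chi_f(z)=(\beta/2)\,\mathbf 1\{f_h(z)>f'_h(z)\}.$$
There are $B=2H(1+\lfloor\log_2(1/\sigma)\rfloor)$ probes for each $f'$. A probe defines a one-step problem with $d_f=d_h^{\pi_f}$, $o=(r_h,x_{h+1})$, and
$$\begin{aligned}\zeta_f&=\chi_f(z)\big[f_h(z)-r_h-V_{f,h+1}(x_{h+1})\big],\\ \xi_f&=\chi_f(z)\big[(f_h-f'_h)(z)-(V_{f,h+1}-V_{f',h+1})(x_{h+1})\big].\end{aligned}$$
Data collection does not depend on the probe, so the same $6K_0n$ episodes serve all probes.

> **Algorithm 3: learning with value functions.**
> 1. Compute empirical means $\hat v_f$ that are all within $\eta/3$ of $v_f$, with probability $1-\delta/4$.
> 2. A *run at threshold $v$* starts from $\mathcal S=\{f:\hat v_f\ge v\}$ and performs $R$ phases, stopping if $\mathcal S$ is empty. Each phase records $\pi_f$ for a uniform $f\in\mathcal S$. It then applies Algorithm 2 with every probe and removes all rejected candidates.
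> 3. Consider the multiples of $\eta/3$, from $0$ to the first one above $1$. After runs at both endpoints, use bisection to find a threshold $v$ whose run ends nonempty while the run at $v+\eta/3$ ends empty. Abort if the run at $0$ ends empty.
> 4. Estimate the values of all recorded policies within $\eta/2$, with probability $1-\delta/4$. Return the best.

Let $I=O(\log(2/\varepsilon))$ bound the number of runs. We take
$$M=5\cdot10^4BH,\qquad R=\lceil12B\log(4I|\mathcal F|/\delta)\rceil,\qquad\delta_0=\frac{\delta}{4IRB|\mathcal F|}.$$

## 4 Theoretical guarantees

Under the pairwise assumption, the analysis of [1] gives
$$\tilde O\big(H^4C^2\varepsilon^{-4}\log(|\mathcal F||\mathcal W|/\delta)\big)$$
episodes. It describes a mixture ratio with one member of $\mathcal W$ for each of roughly $C/\varepsilon^2$ rounds, and pays for the whole description. Other uses of ratios for exploration need additional structure, such as low-rank transitions [3] or pushforward coverability [2]. The evaluation result of [7] needs no value function, but it is offline and models ratios with respect to a given data distribution.

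Our tests follow the weighted Bellman residuals of [1, 10], and building tests from pairs of value functions is an idea used in [11]. The difference lies in how the description of a mixture is paid for. Algorithm 1 pays for its average depth, and Algorithm 2 divides its cost among a group of candidates. All proofs are in Appendix A.

### 4.1 Guarantees from ratios alone

**Assumption 1.** For a known $C\ge1$ and every $h$, $\sum_z\max_{\pi\in\Pi}d_h^\pi(z)\le C$.

This is equivalent to the coverability coefficient of $\Pi$ being at most $C$ [9].

**Assumption 2.** For all $h$ and all $\pi,\pi'\in\Pi$, $d_h^\pi/d_h^{\pi'}\in\mathcal W$.

This is the pairwise assumption of [1]. The ratios may be unbounded or infinite.

**Theorem 1 (upper bound).** *Under Assumptions 1 and 2, for $\varepsilon,\delta\in(0,1)$, Algorithm 1 solves evaluation with probability at least $1-\delta$. It uses*
$$O\Big(\frac{H^6C^2}{\varepsilon^3}\,\log\frac{2HC}{\varepsilon}\,\log\frac{2HC|\Pi||\mathcal W|}{\varepsilon\delta}\Big)$$
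*episodes.*

No value class is involved, and $\Pi$ need not contain an optimal policy. The exploration never looks at the rewards.

**Theorem 2 (lower bound).** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $C\ge2$, $\varepsilon\le\varepsilon_0$, and let $L$ be an integer with $1\le L\le\lceil\log_2(C/\varepsilon)\rceil$. There exist classes with $\log(|\Pi||\mathcal W|)=O(\log(C/\varepsilon))$, and a family of MDPs of horizon $2L$ satisfying Assumptions 1 and 2, such that any algorithm using at most*
$$\frac c\varepsilon\Big(\frac C\varepsilon\Big)^{2-1/L}$$
*episodes fails at selection, on some member of the family, with probability at least $2/3$. The same holds for evaluation.*

The largest value of $L$ gives $\Omega(C^2/\varepsilon^3)$ with a logarithmic horizon. This matches Theorem 1 up to logarithmic factors, jointly in $C$ and $\varepsilon$. The algorithm may explore with arbitrary history-dependent policies. Its output must belong to $\Pi$, as in the protocol of [1].

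### 4.2 Guarantees with value functions

**Assumption 3.** $Q^\star\in\mathcal F$ and $\Pi=\{\pi_f:f\in\mathcal F\}$.

Assumptions 1–3 together are the setting of the $\varepsilon^{-4}$ bound of [1].

**Theorem 3 (upper bound with value functions).** *Under Assumptions 1–3, for $\varepsilon,\delta\in(0,1)$, Algorithm 3 returns $\hat\pi\in\Pi$ with $J(\hat\pi)\ge v^\star-\varepsilon$, with probability at least $1-\delta$. It uses*
$$\tilde O\Big(\mathrm{poly}(H)\,\frac{C^{3/2}}{\varepsilon^{5/2}}\,\log\frac{2|\mathcal F|}\delta\,\log\frac{2|\mathcal F||\mathcal W|}\delta\Big)$$
*episodes, where $\tilde O$ hides powers of $\log(2HC/\varepsilon)$.*

This improves the exponents of both $C$ and $1/\varepsilon$ in [1]. The price is a larger power of $H$ and one more factor $\log|\mathcal F|$. Together with Theorem 2, it shows that Assumption 3 reduces the sample complexity polynomially. Already at horizon $6$, the rate without that assumption is at least $\varepsilon^{-8/3}$.

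## 5 Conclusions and further work

Pairwise density ratios suffice for online evaluation and selection under coverability, and the optimal rate is $C^2/\varepsilon^3$. With a realizable value function, the rate is at most $C^{3/2}/\varepsilon^{5/2}$.

We have not shown that the exponent $5/2$ is optimal, and Theorem 2 does not cover learners whose output lies outside $\Pi$. The powers of $H$ are not optimized. Like GLOW, our algorithms enumerate the function classes and are not computationally efficient.

## Appendix A. Technical results

We prove the three theorems in order, and finish with the analysis of one elimination phase.

### A.1 Evaluation from ratios alone

The *true list* of $\pi$ is $w_{h,j}=d_h^\pi/d_h^{\pi_{t-j}}$.

**Lemma 1.** *Every list satisfies $\|d_h^\pi-\mu_h\|_1\le\mathcal E(\pi,\mathbf w)$ for all $h$. The true list satisfies $\mathcal E(\pi,\mathbf w)\le4\sum_hd_h^\pi c_h$.*

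*Proof.* Let $g$ be the discriminator given by the true ratios. We claim that it is the sign of $d_h^\pi-\mu_h$ wherever this difference is nonzero.

- If $\ell_h(z)=K$, then $\mu_h(z)=0$ and $g(z)=1$.
- If $\ell_h(z)=j<K$ and $d_h^{\pi_{t-j}}(z)>0$, the difference equals $(v_j-w_{h,j})(z)\,d_h^{\pi_{t-j}}(z)$.
- If $\ell_h(z)=j<K$ and $d_h^{\pi_{t-j}}(z)=0<d_h^\pi(z)$, then $\mu_h(z)=0$ and $v_j(z)=\infty$.

Markov kernels contract the $\ell_1$ norm, so
$$\|d_h^\pi-\mu_h\|_1=(d_h^\pi-\mu_h)g\le\|d_{h-1}^\pi-\mu_{h-1}\|_1+|\bar\mu_hg-\mu_hg|.$$
The error at layer $0$ is zero, which proves the first claim.

For the true list, $\mu_h=d_h^\pi\mathbf 1\{\ell_h<K\}$. Hence $\mu_h,\bar\mu_h\le d_h^\pi$ and $\|d_h^\pi-\mu_h\|_1\le d_h^\pi c_h$. Moreover, $\|d_h^\pi-\bar\mu_h\|_1\le d_{h-1}^\pi c_{h-1}$ for $h\ge2$, and this norm vanishes for $h=1$. Summing these bounds proves the second claim. ∎

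**Lemma 2.** *For any $\pi_1,\dots,\pi_K\in\Pi$, let $c_{t,h}$ be the cost of the true list of $\pi_t$ at round $t$, with $c_{1,h}=1$. Then $\sum_{t\le K}d_h^{\pi_t}c_{t,h}\le4C$ for each $h$.*

*Proof.* Fix $z$ and put $D=\max_\pi d_h^\pi(z)$. For $i\ge0$, let $t_1<t_2<\cdots$ be the rounds with $d_h^{\pi_t}(z)\in(2^{-i-1}D,2^{-i}D]$.

The cost at $t_1$ is at most $1$. For $l\ge2$, the depth at $t_l$ is at most $t_l-t_{l-1}$, because the two occupancies are within a factor $2$. The costs of these rounds therefore sum to at most $2$. It follows that
$$\sum_td_h^{\pi_t}(z)c_{t,h}(z)\le2\sum_{i\ge0}2^{-i}D=4D.$$
Sum over $z$ and apply Assumption 1. ∎

**Lemma 3.** *Let $\Delta=96K\Lambda(1+\log_2K)/m$, so that $\Delta\le\gamma/(8H)$. With probability at least $1-\delta$, the following holds for all rounds, policies, lists and layers. If $\psi$ is a discriminator or $\psi=c_h$, the two estimates in (3) have errors at most, respectively,*
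$$\tfrac18\mu_hc_h+\Delta\qquad\text{and}\qquad\tfrac18(\mu_{h-1}c_{h-1}+\bar\mu_hc_h)+\Delta.$$
*The first bound also holds for the reward estimate at layer $h$.*

*Proof.* Consider the second estimate. Split the pairs $(z,z')$ of consecutive state-action pairs according to the value $L\in\{1,2,4,\dots,K\}$ for which
$$L/2<\max\{\ell_{h-1}(z),\ell_h(z')\}\le L.$$
Let $p_L$ be the mass of this part when $z$ has measure $\mu_{h-1}$ and $z'$ follows one transition and $\pi_h$.

The contribution $X$ of an episode to this part is determined by $\pi$ and the first $L$ entries of $w_{h-1,\cdot}$, $w_{h,\cdot}$ and $v_\cdot$. There are at most $|\Pi||\mathcal W|^{3L}$ choices. For each choice, $|X|\le2$, and the conditional second moments sum over the episodes to at most $2mp_L$.

Fix $t$, $h$, $L$ and one choice, and let $\lambda=L/(32K)$. Each policy is selected before its batch is collected. By Lemma 5(i), the product over episodes of
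$$\exp\big(\pm\lambda(X-\mathbb EX)-\lambda^2\mathbb EX^2\big)$$
is a supermartingale, where expectations are conditional on the past.

Apply Markov's inequality and a union bound over $t$, $h$, $L$, both signs, the five kinds of estimate in the lemma, and all choices. The logarithm of the inverse failure probability allotted to each is at most $3L\Lambda$. The error of this part is then at most
$$2\lambda p_L+\frac{3L\Lambda}{\lambda m}=\frac{Lp_L}{16K}+\frac{96K\Lambda}m.$$
On this part, $L/K\le2(c_{h-1}(z)+c_h(z'))$. Summing over $L$ gives the second bound. The first follows from the same argument, splitting by $\ell_h(z)$ alone. ∎

***Proof of Theorem 1.*** Work on the event of Lemma 3. Since $\mu_0c_0=1/K$, summing its bounds gives
$$|\hat{\mathcal E}-\mathcal E|\le\frac12\sum_{h=1}^H(\bar\mu_hc_h+\mu_hc_h)+\frac1{4K}+4H\Delta\le\frac{\mathcal E}2+\gamma.\tag{6}$$
A certifying list therefore has $\mathcal E\le10\gamma$. By Lemmas 1 and 3, its estimate satisfies
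$$|\hat J-J(\pi)|\le H\mathcal E+\mathcal E/8+H\Delta\le12H\gamma=\varepsilon.$$

If $\pi_t$ is uncertified, its true list has $\hat{\mathcal E}>4\gamma$, and hence $\mathcal E>2\gamma$ by (6). Lemma 1 then gives $\sum_hd_h^{\pi_t}c_{t,h}>\gamma/2$. If this happened for every $t=2,\dots,K$, Lemma 2 would imply $(K-1)\gamma/2<4HC$, contrary to the choice of $K$.

The algorithm thus returns after at most $Km$ episodes. Since $K=O(H^2C/\varepsilon)$, this is the stated bound. ∎

### A.2 The lower bound

***Proof of Theorem 2.*** Set $H=2L$ and
$$\rho=32\varepsilon,\quad q=\Big\lfloor\frac{C-1}{2\rho}\Big\rfloor,\quad P=200Hq^2,\quad \tau=\lceil\log_2(4HP^2)\rceil,\quad n_0=\Big\lfloor\frac{q^{2-1/L}}{20}\Big\rfloor .$$
Then $q=\Theta(C/\varepsilon)$ and $H=O(\log q)$. For small enough $\varepsilon_0$, we have $\rho\le1$, $n_0\ge1$, $\tau\le q/8$, and $1/P+Pe^{-q/32}\le1/10$.

*The MDPs.* Each layer has a sink and the states $(i,b)\in[q]\times\{0,1\}$. The action set is $[q]$.

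With probability $1-\rho$, an episode starts in the sink, stays there, and earns nothing. Otherwise $i$ is uniform and, independently, $b=0$ with probability $3/4$. At a layer $h<H$, action $a$ leads from $(i,b)$ to $(a,b\oplus\theta_h(i,a))$. The bits $\theta_h(i,a)$ are unknown, and we regard them as labels on the edges of a layered graph. The only reward is $\mathbf 1\{b=0\}$ at layer $H$.

*The policies.* A policy is given by permutations $\pi_1,\dots,\pi_H$ of $[q]$. It plays $\pi_h(i)$ at $(i,b)$, and action $1$ in the sink. It thus traces $q$ disjoint paths, each with $2L-1$ edges. We claim that there is a class $\Pi$ of $P$ such policies with two properties:

(a) Any two of them agree on at most $\tau$ indices $i$ at each layer.

(b) For every edge set $E$ with at most $n_0$ edges per layer, at most $P/10$ of them have a complete path inside $E$.

To see this, draw all permutations independently and uniformly. Two permutations agree on more than $\tau$ points with probability at most $1/(\tau+1)!\le2^{-\tau}$. Hence (a) fails with probability at most $1/4$.

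A path is determined by its $L$ edges at odd layers, so $E$ contains at most $n_0^L$ complete paths. Each belongs to a random policy with probability $q^{-(2L-1)}$. A random policy therefore has a path in $E$ with probability at most $20^{-L}\le1/20$. By Hoeffding's inequality and a union bound over $E$, (b) fails with probability at most $2^{Hq^2}e^{-P/200}<1/4$. This proves the claim.

*The assumptions.* Under any policy of $\Pi$, the index $i$ remains uniform. The two pairs $((i,0),\pi_h(i))$ and $((i,1),\pi_h(i))$ have masses $3\rho/(4q)$ and $\rho/(4q)$, in some order. Thus
$$\sum_z\max_\pi d_h^\pi(z)\le1+2q^2\cdot\frac{3\rho}{4q}\le C.$$

For distinct $\pi,\pi'$, the ratio equals $\infty$ on pairs used only by $\pi$, and $0$ on pairs used only by $\pi'$. It equals $1$ on unused pairs and in the sink. At each of the at most $\tau$ agreements, its two values are $(1,1)$, $(3,1/3)$ or $(1/3,3)$. Hence a single class of size at most $HP^23^\tau$ satisfies Assumption 2 for every $\theta$.

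*The planted policy.* Choose $\pi^\circ$ uniformly in $\Pi$. Draw $\theta$ uniformly, conditioned on every path of $\pi^\circ$ having even parity. A policy with a fraction $p$ of even paths has value $\rho(1/4+p/2)$, so $J(\pi^\circ)=3\rho/4$.

For $\pi\ne\pi^\circ$, at least $q-\tau$ of its paths start with an edge unused by $\pi^\circ$. These paths have independent uniform parities. By Hoeffding's inequality, $p\le3/4$ except with probability $e^{-q/32}$. So, except with probability $Pe^{-q/32}$, every other policy is worse than $\pi^\circ$ by at least $\rho/8=4\varepsilon$. On this event, solving either task identifies $\pi^\circ$.

*Indistinguishability.* Let $\mathbb P_0$ be the law of the interaction when $\theta$ is uniform, without conditioning. The learner observes only the bits on the edges it traverses. Under the planted law, the bits on any edge set containing no complete path of $\pi^\circ$ are independent and uniform. A transcript whose edges contain no such path thus has the same probability under both laws.

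For each $\pi^\circ$, the probability of identifying it is therefore at most
$$\mathbb P_0(\text{the output is }\pi^\circ)+\mathbb P_0(\text{the traversed edges contain a path of }\pi^\circ).$$
Suppose that the learner uses at most $n_0/(10\rho)$ episodes. By Markov's inequality, more than $n_0$ of them avoid the sink with probability at most $1/10$. By (b), the display averages over $\pi^\circ$ to at most $1/P+1/5$.

The overall success probability is at most $1/5+1/P+Pe^{-q/32}<1/3$. Finally, $n_0/(10\rho)=\Omega(\varepsilon^{-1}(C/\varepsilon)^{2-1/L})$. ∎

### A.3 Learning with value functions

In the one-step problem, fix $\kappa\ge1$. Call $f$ *flawed* if, under a draw from $f$,
$$\mathbb E\,\xi_f\ge\sigma\qquad\text{and}\qquad\mathbb E|\xi_f|\le\kappa\sigma.$$

**Proposition 1.** *Algorithm 2 has the following properties.*

1. *A candidate with $\mathbb E[\zeta_f\mid z]\equiv0$ is rejected with probability at most $\delta_0$.*
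2. *Suppose that $\mathbb E[\xi_f\mid z]=\mathbb E[\zeta_f\mid z]$ for all $f$, and that a fraction $p$ of $\mathcal S$ is flawed. Then the expected fraction rejected is at least $p/3-220\kappa/M$.*

The proof is given in Sec. A.4. The next lemma supplies the flawed candidates.

**Lemma 4.** *If $v_f\ge v^\star-\eta$ and $v_f-J(\pi_f)\ge\eta$, then $f$ is flawed, with $\kappa=16H$, for some probe with $f'=Q^\star$.*

*Proof.* Along a trajectory of $\pi_f$, let
$$D_h=(f_h-Q_h^\star)(z_h),\qquad Y_h=(V_{f,h}-V_{Q^\star,h})(x_h),$$
with $D_{H+1}=Y_{H+1}=0$. Since $\pi_f$ is greedy, $Y_h\le D_h$. Let $\Sigma$ be the largest of the $2H$ numbers
$$\mathbb E[D_h-Y_{h+1}],\qquad\mathbb E[\mathbf 1\{D_h>0\}(D_h-Y_{h+1})].$$
By (1) and the Bellman equation of $Q^\star$, the numbers of the first kind sum to $v_f-J(\pi_f)$. Hence $\Sigma\ge\eta/H=2\sigma$.

The numbers of the second kind give $\mathbb ED_h^+\le\Sigma+\mathbb ED_{h+1}^+$, so
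$$\mathbb EY_h^+\le\mathbb ED_h^+\le H\Sigma.$$
Those of the first kind give $\mathbb EY_{h+1}\ge\mathbb EY_h-\Sigma$. Since $\mathbb EY_1\ge-\eta\ge-H\Sigma$, we obtain
$$\mathbb ED_h\ge\mathbb EY_h\ge-2H\Sigma.$$
Using $|x|=2x^+-x$, both $\mathbb E|D_h|$ and $\mathbb E|Y_h|$ are at most $4H\Sigma$.

Take the layer and multiplier attaining $\Sigma$. As $2\sigma\le\Sigma\le2$, some power of two $\beta\in[\sigma,1]$ satisfies $\sigma\le\beta\Sigma/2<2\sigma$. Then $\mathbb E\xi_f\ge\sigma$ and $\mathbb E|\xi_f|\le(\beta/2)\,8H\Sigma\le16H\sigma$. ∎

***Proof of Theorem 3.*** Condition on the accuracy of the estimates $\hat v_f$. For every probe, $\mathbb E[\zeta_{Q^\star}\mid z]\equiv0$. By Proposition 1 and a union bound, $Q^\star$ is never rejected, except with probability $\delta/4$.

Call a threshold *high* if $v>v^\star-2\eta/3$, and call a policy *good* if its value is at least $v^\star-2\eta$. In a run at a high threshold, every candidate has $v_f\ge v^\star-\eta$. Consider a phase of such a run.

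- If at least half of $\mathcal S$ has a good policy, one is recorded with probability at least $1/2$.
- Otherwise, by Lemma 4, a fraction at least $1/(2B)$ of $\mathcal S$ is flawed for a single probe with $f'=Q^\star$. For this probe, the two residuals have equal conditional means. By Proposition 1, the expected fraction removed is at least $1/(6B)-220\cdot16H/M\ge1/(12B)$.

In both cases, the quantity
$$|\mathcal S|\cdot\mathbf 1\{\text{no good policy has been recorded}\}$$
shrinks in conditional expectation by a factor $1-1/(12B)$ or better. By the choice of $R$, except with probability $\delta/4$, every run at a high threshold either ends empty or records a good policy.

On these events, the run at $0$ ends nonempty, so the bisection produces a threshold $v$. The run at $v+\eta/3$ ends empty, so it never contained $Q^\star$. This means $\hat v_{Q^\star}<v+\eta/3$, and hence $v$ is high. The run at $v$ ends nonempty, so it recorded a good policy. The final comparison loses at most a further $\eta$, giving $J(\hat\pi)\ge v^\star-\varepsilon$. The total failure probability is at most $\delta$.

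The runs use at most
$$6IRK_0n=O\big(IRM^7C^{3/2}\sigma^{-5/2}\Lambda_0\big)$$
episodes. By Hoeffding's inequality, this dominates the cost of steps 1 and 4. Substituting the parameters gives the theorem, with a power of $H$ no larger than $18$. ∎

### A.4 Analysis of one elimination phase

***Proof of Proposition 1.*** For the first claim, condition on everything except the validation draws. By Lemma 5(iii) and $\phi_i^2\le\phi_i$, each draw satisfies $\mathbb E\exp(\alpha\phi_i(\zeta_f-\alpha/2))\le1$. Each test therefore rejects with probability at most
$$e^{-\alpha n_*\sigma/32}\le e^{-M^3\Lambda_0/32}\le\delta_0/3.$$

For the second claim, take $f$ uniform in $\mathcal S$. Its group is then an iid uniform tuple, and its position is uniform and independent of that tuple. Let $\mathbb M$ be the expectation of $\hat{\mathbb M}$ over the draws, with sources and weights fixed. Put $T_i(\theta)=\mathbb M[\phi_iy_i]$.

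***Step 1: the true parameters.*** Define
$$\lambda(A)=\int_{A\cap S_f}\mathbb E[\xi_f\mid z],\qquad\nu(A)=\int_{A\cap S_f}\mathbb E[\,|\xi_f|\mid z].$$
Then $|\lambda(A)|\le\nu(A)\le|A\cap S_f|$. If $f$ is flawed, $\lambda(S_f)\ge\sigma$ and $\nu(S_f)\le\kappa\sigma$.

The *list* of $f$ starts with $g_1,\dots,g_k$, whose sets have union $A_1$. Extend it by $k$ distinct reference indices, each time choosing one that covers the most $\nu$-mass not yet covered. Let $A_2$ be the newly covered region. The gains are nonincreasing and sum to at most $\nu(S_f)$. For flawed $f$, it follows that
$$\nu\big(S_{g_j}\setminus(A_1\cup A_2)\big)\le\kappa\sigma/k\qquad\text{for all }j.\tag{7}$$

Define the true parameter $\theta^*$ as follows. In Tests 1 and 2, use this list and the ratios of $d_f$ to its entries. In Test 3, take
$$v_{l,j}=d_{g_j}/d_{\bar g_l},\qquad v'_{l,i}=d_{f_i}/d_{\bar g_l},$$
and let $w_{i,e}$ be the ratio of $d_{f_i}$ to the $e$-th entry of its own list. This parameter depends neither on the draws nor on the position of $f$.

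By (2), $N$ and $N'$ now count the references and the group members whose sets contain $\bar z$. Put
$$A_3=\{N\ge1,\ N'\le N\}\setminus(A_1\cup A_2),$$
and let $A_4$ be the complement of $A_1\cup A_2\cup A_3$.

Write $\phi$, $y$ and $\hat T$ for the quantities at the position of $f$, evaluated at $\theta^*$. In Tests 1 and 2, the weights assign each point of $S_f\cap A_1$ and of $S_f\cap A_2$, respectively, to exactly one source. So $\mathbb M[\phi\xi_f]$ equals $\lambda(A_1)$ and $\lambda(A_2)$, respectively. In Test 3,
$$\mathbb M[\phi\xi_f]=s\sum_{l\le k}\int_{S_{\bar g_l}\cap A_3}\frac{d\lambda}N.\tag{8}$$
Since $sk=K_0$, its mean over the anchors is $\lambda(A_3)$. The same identities hold for $\mathbb M[\phi|\xi_f|]$ with $\nu$, and for $\mathbb M[\phi]$ with $|\cdot\cap S_f|$.

***Step 2: a flawed candidate passes a test at $\theta^*$.*** Write $\mathbb E'[X]=\mathbb E[X\mathbf 1\{f\text{ is flawed}\}]$. Let $\vartheta(\bar z)$ be the fraction of candidates whose sets contain $\bar z$. For every $j\le K_0$,
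$$\mathbb E\Big|S_f\setminus\bigcup_{i\le j}S_{g_i}\Big|=\int\vartheta(1-\vartheta)^j\le C/j.\tag{9}$$

*The omitted region.* Fix $f$ and $\bar z\in S_f$. The variables $N\sim\mathrm{Bin}(K_0,\vartheta)$ and $N'-1\sim\mathrm{Bin}(b-1,\vartheta)$ are independent. By Markov's inequality and Lemma 5(iv),
$$\mathbb P(N'>N\ge1)\le b\vartheta\,\mathbb E\frac2{N+1}\le\frac2M.$$
The set $A_4$ is contained in $\{N=0\}\cup\{N'>N\ge1\}$. With (9), this gives
$$\mathbb E'\nu(A_4)\le C/K_0+2\kappa\sigma/M\le3\kappa\sigma/M.$$

*The choice of anchors.* For flawed $f$, (7) bounds the variance of (8) over the anchors by
$$s\sum_{j\le K_0}\Big(\int_{S_{g_j}\cap A_3}\frac{d\nu}N\Big)^2\le s\cdot\frac{\kappa\sigma}k\cdot\kappa\sigma=\Big(\frac{\kappa\sigma}M\Big)^2.$$

*The penalties.* In Test 1, $\alpha\mathbb M[\phi]\le1/K_0$. In Tests 2 and 3, (9) gives $\mathbb E[\alpha\mathbb M[\phi]]\le C/k^2$. Thus, for every test,
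$$\mathbb E'[\alpha\mathbb M[\phi]]\le\sigma/M^2,\qquad\mathbb E'\,\mathbb M[\phi|y|]\le2\kappa\sigma.$$

*The draws.* Since $|y|\le2$, the square of $\phi(y-|y|/M)$ is at most $8\phi|y|$. The conditional variance of $\hat T$ is therefore at most $8\mathbb M[\phi|y|]/n$. For every test, this yields
$$\mathbb E'\big|\hat T-\mathbb M[\phi\xi_f]\big|\le\frac\sigma{M^2}+\frac{2\kappa\sigma}M+\sqrt{\frac{16\kappa\sigma}n}\le\frac{7\kappa\sigma}M.$$

Adding these errors, the sum of the three scores differs from $\lambda(S_f)$ by at most $(3+1+21)\kappa\sigma/M$ in $\mathbb E'$-mean. If a flawed $f$ passes no test, this difference exceeds $\sigma/2$. By Markov's inequality, one of the three tests satisfies
$$\mathbb P(f\text{ passes at }\theta^*)\ge\frac13\Big(p-\frac{50\kappa}M\Big).\tag{10}$$
We fix that test for the remaining steps.

***Step 3: training creates few false passes.*** Condition on the sources and the group. Fix $\theta$ and a set $G$ of positions, and let $Y=\sum_{i\in G}\phi_iy_i$. By (5), $|Y|\le2$ and $Y^2\le2\sum_{i\in G}\phi_i|y_i|$. Applying Lemma 5(ii) to $Y/(2M)$ on each draw gives
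$$\mathbb E\exp\Big(\frac{n_*}{2M}\sum_{i\in G}\big(\hat T_i(\theta)-T_i(\theta)\big)\Big)\le1.$$
By (5) and a union bound, except with probability $e^{-\Lambda_0}\le1/M$, all $\theta$ and $G$ satisfy
$$\sum_{i\in G}\big(\hat T_i(\theta)-T_i(\theta)\big)\le\frac{2M}{n_*}\big(\log|\Theta|+b\log2+\Lambda_0\big)\le\frac{12b\sigma}M.$$

Take $\theta=\hat\theta$, and let $G$ consist of the passing positions with $T_i(\hat\theta)<\sigma/16$. Then $|G|\le192b/M$. Moreover, at least as many positions pass at $\hat\theta$ as at $\theta^*$. The position $i$ of $f$ is uniform and plays no role in training, so
$$\mathbb P\big(T_i(\hat\theta)\ge\sigma/16\big)\ge\mathbb P(f\text{ passes at }\theta^*)-193/M.\tag{11}$$

***Step 4: validation.*** Suppose that $T_i(\hat\theta)\ge\sigma/16$, and let $a=\mathbb M[\phi_i]$ at $\hat\theta$. The two residuals have equal conditional means. Hence the validation statistic has mean at least $\sigma/16+\alpha a/2$, and variance at most $4a/n_*$. By Chebyshev's inequality, it fails to reject with probability at most
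$$\frac{4a/n_*}{(\sigma/32+\alpha a/2)^2}\le\frac{64}{\alpha n_*\sigma}\le\frac{64}{M^3}\le\frac4M.$$
Together with (10) and (11), this gives a rejection probability of at least $p/3-220\kappa/M$. ∎

## Appendix B. Auxiliary results

We collect the standard inequalities used above.

**Lemma 5.** *Let $X$ be a real random variable.*

(i) *If $|X|\le1$, then $\mathbb Ee^X\le\exp(\mathbb EX+\mathbb EX^2)$.*

(ii) *If $|X|\le1/2$, then $\mathbb Ee^{X-X^2}\le e^{\mathbb EX}$.*

(iii) *If $|X|\le1$ and $\mathbb EX=0$, then $\mathbb Ee^{tX}\le e^{t^2/2}$ for all real $t$.*

(iv) *If $X\sim\mathrm{Bin}(K,\vartheta)$ with $\vartheta>0$, then $\mathbb E[1/(X+1)]\le1/((K+1)\vartheta)$.*

*Proof.* Parts (i) and (ii) follow from $e^x\le1+x+x^2$ and $e^{x-x^2}\le1+x$ on the respective ranges, together with $1+u\le e^u$. Part (iii) is Hoeffding's lemma. The expectation in (iv) equals $(1-(1-\vartheta)^{K+1})/((K+1)\vartheta)$. ∎
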